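# Defending Linear Regression Against Low-Rank Feature Manipulation of Unlimited Energy

Claude

*Autonomous unpublished manuscript*

**Abstract—** A rank-one modification of the feature matrix can make any nonzero coefficient vector fit the data perfectly. We ask what a learner can still recover when an adversary who has seen the data adds any matrix of rank at most $r$ to the features, with no limit on its energy. The clean data are $n$ independent sub-Gaussian samples with $m$ centered features and a linear conditional mean. The responses are not modified. For a known feature distribution, we give a necessary and sufficient condition for a coefficient to be consistently estimable. With Gaussian features, no coefficient survives a rank-one attack. Our main result concerns unknown distributions in which each feature is the sum of its own independent non-Gaussian component and an arbitrarily correlated Gaussian component. For fixed $r$, a fixed level of non-Gaussianity, and $n$ at least polylogarithmic in $m$, a polynomial-time algorithm estimates all but $4r$ coefficients to within $O(\sqrt{\log m/n})$. This rate is optimal even without an attack. When the noise may depend on the features, the number $4r$ is exact: a rank-$r$ attacker can force $4r$ errors of constant size on every learner, at every sample size. For skewed features with known third moments, we also give an algorithm whose running time is polynomial in $r$.

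**Index Terms—** Linear regression, data poisoning, low-rank attack, cumulants, minimax estimation.

## I. Introduction

Regression coefficients are often read as conclusions. Their sizes say which variables matter, and their signs say in which direction. An adversary who can edit the training features can therefore change what an analyst believes.

Li, Lai, and Cui [1], following the bi-level approach of [2], studied how to carry out such an attack against least squares. Their strongest adversary adds a rank-one matrix to the feature matrix. This model contains the replacement of one feature vector or one column, and it also allows every entry to change at once. They observed that the damage can be unbounded once the energy budget reaches the smallest singular value of the feature matrix.

Our aim is to determine whether this vulnerability belongs to least squares or to the regression problem itself. We let the adversary add any data-dependent matrix of rank at most $r$, of any size, and we let the learner use any estimator. Throughout, the clean samples are independent and sub-Gaussian, the features are centered, the conditional mean of the response is linear, and the responses are not attacked.

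We first consider a learner who knows the feature distribution, and we characterize exactly which coefficients can be estimated consistently. For Gaussian features, none can be, even when $r=1$. For a generic equal-weight mixture of at least $3m$ Gaussians with a common covariance, all $m$ coefficients can be estimated at rate $n^{-1/2}$ whenever $r<m/2$.

We next allow the distribution to be unknown and $m$ to be much larger than $n$. We assume that the features have independent non-Gaussian components, plus a Gaussian component with arbitrary covariance. For fixed rank and level of non-Gaussianity, we recover all but $4r$ coefficients with error $O(\sqrt{\log m/n})$, in polynomial time. No sparsity or incoherence is needed, and the attack need not be visible in the spectrum of the data. The learner does not find out which coefficients are the exceptions. For skewed features with known third moments, a pivoting algorithm gives the same count in time polynomial in $r$ as well.

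Finally, we prove matching lower bounds. For fixed $r$, the rate is the best possible even on clean data. Since our model allows the noise distribution to depend on the features, the count $4r$ cannot be reduced to $4r-1$. Thus, in this model, a rank-one attacker can corrupt exactly four coefficients against the best learner.

Several lines of work are close to ours. Outlier-robust regression [3]–[5] needs most samples to be untouched, and Wasserstein-robust methods [6], [7] need the perturbation to be small. A rank-one attack can violate both conditions. Spectral deconfounding [8], [9] removes a low-rank component from a design, but it assumes a stochastic factor model with dense confounding. Identification through non-Gaussianity goes back to Geary [10] and Reiersøl [11], and it underlies recent work on hidden confounding [12]. Those results rest on independence relations between the disturbances and the signal, which an adversary need not respect. We know of no earlier consistency guarantee under arbitrary data-dependent low-rank corruption of the design.

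We borrow three technical ideas. Lemma 2 is a stable form of the fact that diagonal tensors have full slice rank [13], and its use of two disjoint sets of coordinates goes back to Anderson and Rubin [14]. Algorithm 2 adapts maximum-volume pivoting [15], [16]. It gives up a few diagonal entries in order to avoid the incoherence conditions used for diagonal plus low-rank recovery in [17], [18]. Our attack uses Stein kernels [19].

Section II treats known feature distributions and Section III treats unknown ones. Section IV proves the lower bounds. Section V gives examples, and Section VI concludes.

## II. Defending with a known feature distribution

### A. Problem formulation

Let $(\mathbf x,y)\in\mathbb R^m\times\mathbb R$, with $m\ge2$, satisfy
$$
\mathbb E\mathbf x=0,\qquad \mathbb E[y\mid \mathbf x]=\beta^\top\mathbf x,\qquad \max_j\|x_j\|_{\psi_2}\le1,\qquad \|y\|_{\psi_2}\le1, \tag{1}
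$$
where $\|w\|_{\psi_2}=\inf\{t>0:\mathbb E e^{w^2/t^2}\le2\}$. The constant $1$ only fixes the units. The distribution of the noise $y-\beta^\top\mathbf x$ may depend on $\mathbf x$.

The clean data are $n$ independent copies $(\mathbf x_i,y_i)$, collected in $\mathbf X\in\mathbb R^{n\times m}$ and $\mathbf y\in\mathbb R^n$. The adversary knows the model, the data and the estimator. The learner knows $r\ge1$ and observes $\mathbf y$ and
$$
\hat{\mathbf X}=\mathbf X+\Delta,\qquad \operatorname{rank}\Delta\le r. \tag{2}
$$
Each of our upper bounds holds on one event determined by the clean data, simultaneously for all such $\Delta$. Our lower bounds allow the adversary to randomize.

Changing the loss function is not a defense. For any $b\ne0$, the rank-one matrix $\Delta=(\mathbf y-\mathbf Xb)b^\top/\|b\|^2$ gives $\mathbf y=\hat{\mathbf X}b$, so every residual of $b$ is zero. What remains intact is
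$$
\hat{\mathbf X}u=\mathbf Xu\qquad\text{for all }u\in\ker\Delta. \tag{3}
$$
This subspace has codimension at most $r$, but it is unknown and depends on the data.

### B. Defending one regression coefficient

For a subspace $V$, let $\Pi_V$ be the orthogonal projection onto $V^\perp$. Call $\delta\in\mathbb R^m$ *hidden* if there is a subspace $V$ with $\dim V\le2r$ such that
$$
\mathbb E[\delta^\top\mathbf x\mid\Pi_V\mathbf x]=0\quad\text{almost surely}. \tag{4}
$$
By uniqueness of Fourier transforms, (4) is equivalent to
$$
\mathbb E\big[\delta^\top\mathbf x\,e^{\mathrm i u^\top\mathbf x}\big]=0\qquad\text{for all }u\in V^\perp. \tag{5}
$$
Let $\mathcal H_r$ be the set of hidden vectors. The next theorem applies to a designated coefficient when $e$ is a coordinate vector.

**Theorem 1.** *Suppose that the learner knows the distribution of $\mathbf x$, and that its covariance $\Sigma$ is nonsingular. Consider all models (1) with this feature distribution, and let $e$ be a unit vector.*

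*(a) Suppose $e^\top\delta=0$ for all $\delta\in\mathcal H_r$. For all $\epsilon,\alpha>0$ and all sufficiently large $n$, there is an estimator such that, in every model, with probability at least $1-\alpha$, we have $|e^\top(\hat\beta-\beta)|\le\epsilon$ under all attacks (2).*

*(b) If $\mathcal H_r=\{0\}$, there is an estimator that satisfies $\|\hat\beta-\beta\|\le C/\sqrt{n\alpha}$ in the same sense. The constant $C$ depends only on $r$ and the feature distribution.*

*(c) Suppose $e^\top\delta\ne0$ for some $\delta\in\mathcal H_r$. There is $c>0$ such that, for every $n$ and every estimator, some model and attack give $|e^\top(\hat\beta-\beta)|\ge c$ with probability at least $1/2$.*

*Proof.* Let $\mathcal K$ be a compact subset of the unit sphere that is disjoint from $\mathcal H_r$. Define
$$
\Psi_d(\delta,V)=\max_{0\le k\le d}\ \sup_{\|u\|\le1}\big|\mathbb E[\delta^\top\mathbf x\,(u^\top\Pi_V\mathbf x)^k]\big|.
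$$
This function is continuous in $(\delta,\Pi_V)$. If it vanishes at a pair for every $d$, then expanding the exponential gives (5). The expansion is justified by the sub-Gaussian tails.

The increasing open sets $\{\Psi_d>0\}$ therefore cover the compact set of pairs with $\delta\in\mathcal K$ and $\dim V\le2r$. Hence there are $d$ and $c_0>0$ such that $\Psi_d\ge c_0$ on this set.

Since $\beta^\top\Sigma\beta\le\mathbb Ey^2\le1$, we have $\|\beta\|\le R:=\lambda_{\min}(\Sigma)^{-1/2}$. Let $(\hat\beta,\hat V)$ minimize
$$
J(b,V)=\max_{0\le k\le d}\ \sup_{u\in V^\perp,\ \|u\|\le1}\Big|\frac1n\sum_i y_i(u^\top\hat{\mathbf x}_i)^k-\mathbb E[b^\top\mathbf x\,(u^\top\mathbf x)^k]\Big|
$$
over $\|b\|\le R$ and $\dim V\le r$. Put
$$
\zeta=\max_{0\le k\le d}\Big\|\frac1n\sum_iy_i\mathbf x_i^{\otimes k}-\mathbb E[y\,\mathbf x^{\otimes k}]\Big\|_{\mathrm F}.
$$
By (1), $\mathbb E\zeta^2\le C_0/n$, where $C_0$ depends only on $m$ and $d$. Thus $\zeta\le\sqrt{C_0/(n\alpha)}$ with probability at least $1-\alpha$.

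Let $V_0$ be the row space of $\Delta$. By (3), $J(\hat\beta,\hat V)\le J(\beta,V_0)\le\zeta$. The triangle inequality on $(\hat V+V_0)^\perp$ gives
$$
\Psi_d(\hat\beta-\beta,\ \hat V+V_0)\le2\zeta.
$$
So either $\|\hat\beta-\beta\|\le2\zeta/c_0$, or the direction of $\hat\beta-\beta$ lies outside $\mathcal K$.

Taking $\mathcal K$ to be the whole sphere proves (b). Taking $\mathcal K=\{\delta:\|\delta\|=1,\ |e^\top\delta|\ge\epsilon/(2R)\}$ gives $|e^\top(\hat\beta-\beta)|\le\max\{\epsilon,2\zeta/c_0\}$, which proves (a).

For (c), scale $\delta$ so that $\|\delta^\top\mathbf x\|_{\psi_2}\le1/2$, and take $V$ as in (4). Let $\mathbf x$ and $\mathbf x'$ be copies of the feature vector that share the projection $\Pi_V\mathbf x=\Pi_V\mathbf x'$ and are conditionally independent given it. Set $y=\delta^\top\mathbf x-\delta^\top\mathbf x'$. By (4), the pairs $(\mathbf x,y)$ and $(\mathbf x',y)$ satisfy (1) with coefficients $\delta$ and $-\delta$, respectively.

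Split $V$ into orthogonal subspaces $V_1,V_2$ of dimension at most $r$. Let $\hat{\mathbf x}$ be $\mathbf x$ plus the $V_1$-component of $\mathbf x'-\mathbf x$. Then $\hat{\mathbf x}-\mathbf x\in V_1$ and $\hat{\mathbf x}-\mathbf x'\in V_2$.

In either model, the adversary draws each $\hat{\mathbf x}_i$ from its conditional distribution given the clean sample. Both attacks have rank at most $r$, and the observed data have the same distribution in the two models. Hence (c) holds with $c=|e^\top\delta|$. ∎

## III. Defending with an unknown feature distribution

Theorem 1 needs the feature distribution, and its constants may grow quickly with $m$. We now remove both limitations for a broad class of distributions.

### A. The feature model

Some assumption on the distribution is unavoidable. If $H$ is an invertible rank-one modification of the identity, the attacked features $H\mathbf x$ obey a linear model with coefficient vector $H^{-\top}\beta$. A learner who knows nothing about the features cannot exclude that model.

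Recall that the joint cumulant is
$$
\operatorname{cum}(w_1,\dots,w_k)=\sum_{\pi}(-1)^{|\pi|-1}(|\pi|-1)!\prod_{I\in\pi}\mathbb E\prod_{i\in I}w_i, \tag{6}
$$
where $\pi$ ranges over the partitions of $\{1,\dots,k\}$. It is multilinear and additive over independent random vectors. For $k\ge3$ it vanishes on Gaussian vectors. Let $\kappa_{kj}$ denote the $k$th cumulant of $x_j$.

**Assumption 1.** *We have $\mathbf x=\mathbf z+\mathbf g$, where $\mathbf z$ has independent coordinates and $\mathbf g$ is an independent Gaussian vector with arbitrary, possibly zero, covariance. For some $d\ge3$ and $\gamma>0$ known to the learner, $\max_{3\le k\le d}|\kappa_{kj}|\ge\gamma$ for every $j$.*

The distributions of the $z_j$ may differ. Neither they nor the covariance of $\mathbf g$ are known. A sub-Gaussian variable whose cumulants of order at least three all vanish is Gaussian or constant. So suitable $d$ and $\gamma$ exist whenever no $z_j$ is Gaussian or constant.

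For $3\le k\le d$, consider the tensors
$$
\operatorname{cum}(u_1^\top\mathbf x,\dots,u_k^\top\mathbf x)\qquad\text{and}\qquad\operatorname{cum}(y,u_1^\top\mathbf x,\dots,u_{k-1}^\top\mathbf x), \tag{7}
$$
viewed as multilinear forms in the $u_i$. The first is diagonal, with entries $\kappa_{kj}$. In the second, $y$ occurs in exactly one expectation in each term of (6), so it can be replaced by $\beta^\top\mathbf x$. The second tensor is therefore also diagonal, with entries
$$
\rho_{kj}=\beta_j\kappa_{kj}. \tag{8}
$$

Call these $p=2(d-2)$ tensors $T^1,\dots,T^p$. Their orders lie between $2$ and $d$. Let $\theta_j\in\mathbb R^p$ list their $j$th diagonal entries.

Let $\tilde T^\ell$ and $\hat T^\ell$ be the same tensors computed under the empirical distributions of the clean and the observed data, respectively. By (3),
$$
\hat T^\ell(u_1,u_2,\dots)=\tilde T^\ell(u_1,u_2,\dots)\qquad\text{whenever all }u_i\in\ker\Delta. \tag{9}
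$$
The following standard estimate is proved in the Appendix.

**Lemma 1.** *There is a constant $K\ge1$, depending only on $d$, with the following property. Assume (1), $0<\alpha\le1/2$ and $n\ge\log^{d+1}(mn/\alpha)$. All entries of the $T^\ell$ have magnitude at most $K$. With probability at least $1-\alpha$, all entries of $\tilde T^\ell-T^\ell$, for every $\ell$, and of $\frac1n\sum_iy_i\mathbf x_i\mathbf x_i^\top-\mathbb E[y\mathbf x\mathbf x^\top]$ have magnitude at most*
$$
\tau:=K\sqrt{\log(m/\alpha)/n}.
$$

We work on this event for the rest of the section. All remaining arguments are deterministic and hold for every attack.

### B. Recovering all but $4r$ coefficients

For $B\subseteq\{1,\dots,m\}$, let $\mathbb R^B$ be the space of vectors supported on $B$. For a tensor $T$ and a subspace $U$, define
$$
\|T\|_U=\sup\{|T(u_1,u_2,\dots)|:\ u_i\in U,\ \|u_i\|_1\le1\}.
$$
This seminorm is at most the largest magnitude of an entry of $T$.

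The key observation is that a subspace of small codimension isolates almost every coordinate: it contains two short vectors whose supports meet only there.

**Lemma 2.** *Let $U\subseteq\mathbb R^B$ have codimension at most $q$ in $\mathbb R^B$. Let $D^1,\dots,D^p$ be diagonal tensors of orders between $2$ and $d$, with $\|D^\ell\|_U\le t$ for all $\ell$. Then, for all but at most $2q$ indices $j\in B$, their $j$th diagonal entries satisfy $\max_\ell|D^\ell_j|\le(q+1)^dt$.*

*Proof.* Write $U$ as the kernel of a matrix $Q$ with columns indexed by $B$ and with $q'\le q$ independent rows. Choose a set $A$ of $q'$ columns that maximizes $|\det Q_A|$, taking $A=\emptyset$ if $q'=0$.

By Cramer's rule, for each $j\in B\setminus A$ there is $u^j\in U$, supported on $A\cup\{j\}$, whose $j$th entry is $1$ and whose other entries have magnitude at most $1$. In particular, $\|u^j\|_1\le q+1$.

Suppose more than $2q$ indices violate the bound. Choose a set $F$ of $q+1$ violating indices outside $A$. By counting dimensions, $U$ contains a nonzero vector $w$ supported on $F$. Scale it so that $w_j=\|w\|_\infty=1$ for some $j\in F$. Then $\|w\|_1\le q+1$.

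The supports of $w$ and $u^j$ meet only at $j$. Hence, for every $\ell$,
$$
|D^\ell_j|=|D^\ell(w,u^j,\dots,u^j)|\le(q+1)^dt.
$$
This contradicts $j\in F$. ∎

A *candidate* on $B$ is a list $\vartheta=(\vartheta_j)_{j\in B}$ of vectors in $\mathbb R^p$. It defines diagonal tensors $D^\ell(\vartheta)$ of the same orders as the $T^\ell$. We say that $\vartheta$ *passes on $B$ at level $t$* if some subspace $U$ of codimension at most $r$ in $\mathbb R^B$ satisfies
$$
\|\hat T^\ell-D^\ell(\vartheta)\|_U\le t\qquad\text{for all }\ell. \tag{10}
$$
Put $h=(2r+1)^d$. The test has two properties.

* **(P1)** If $\|\vartheta_j-\theta_j\|_\infty\le s$ for all $j\in B$, then $\vartheta$ passes on $B$ at level $s+\tau$.
* **(P2)** If $\vartheta$ passes on $B$ at level $t$, then $\|\vartheta_j-\theta_j\|_\infty\le h(t+\tau)$ for all but at most $4r$ indices $j\in B$.

For (P1), take $U=\mathbb R^B\cap\ker\Delta$ and use (9) and Lemma 1. For (P2), take $U$ from (10). Then $U'=U\cap\ker\Delta$ has codimension at most $2r$ in $\mathbb R^B$, and $\|D^\ell(\vartheta)-T^\ell\|_{U'}\le t+\tau$. Lemma 2 with $q=2r$ gives the claim.

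It thus suffices to find one candidate that passes on every set of size $4r+1$. Exhaustive search would take time exponential in $m$. We avoid it by first combining local solutions into a candidate with at most $12r$ large errors.

Let $\Gamma=\tau\mathbb Z^p\cap[-K,K]^p$. Each $\theta_j$ is within $\tau$ of this grid in the maximum norm.

---

**Algorithm 1: Cumulant Decoding Against Rank-$r$ Attacks**

**Input:** $\hat{\mathbf X},\mathbf y,r,d,\gamma,\alpha$.

1. Compute $\hat T^1,\dots,\hat T^p$.
2. For each $B$ of size $12r+1$, find $\vartheta^B\in\Gamma^B$ that passes on $B$ at level $2\tau$.
3. Set $\vartheta=0\in\Gamma^m$. While some such $B$ contains at least $8r+1$ indices with $\|\vartheta_j-\vartheta^B_j\|_\infty>6h\tau$, overwrite $\vartheta$ on $B$ by $\vartheta^B$. Do this at most $m$ times.
4. Among the elements of $\Gamma^m$ that differ from $\vartheta$ in at most $12r$ indices, find $\hat\theta$ that passes at level $10h\tau$ on every set of size $4r+1$.
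5. Read $\hat\kappa_{kj}$ and $\hat\rho_{kj}$ from $\hat\theta_j$. Let $\hat\beta_j$ minimize $\max_k|\hat\rho_{kj}-b\hat\kappa_{kj}|$ over $|b|\le K/\gamma$.

**Output:** $\hat\beta$, or zero if a search fails.

---

**Theorem 2.** *Assume (1), Assumption 1, $0<\alpha\le1/2$ and $n\ge\log^{d+1}(mn/\alpha)$. With probability at least $1-\alpha$, for every $\Delta$ of rank at most $r$, Algorithm 1 satisfies*
$$
|\hat\beta_j-\beta_j|\le\frac{44K^2(2r+1)^{2d}}{\gamma^2}\sqrt{\frac{\log(m/\alpha)}{n}} \tag{11}
$$
*for all but at most $4r$ indices $j$. For fixed $r$ and $d$, it uses $(mn)^{O(rd)}$ arithmetic operations.*

*Proof.* By (P1), rounding $\theta$ to the grid gives a solution to each search in Step 2. Call an index *wrong* for a candidate if its error exceeds $3h\tau$. By (P2), each $\vartheta^B$ has at most $4r$ wrong indices.

Consider an overwrite in Step 3. At each of at least $8r+1$ indices, one of $\vartheta$ and $\vartheta^B$ is wrong. So $\vartheta$ has at least $4r+1$ wrong indices in $B$ before the overwrite, and at most $4r$ after it. The total number of wrong indices strictly decreases. After at most $m$ overwrites, no set $B$ meets the condition of Step 3.

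At that point at most $12r$ indices have error greater than $9h\tau$. Otherwise, let $B$ consist of $12r+1$ of them. The candidate $\vartheta^B$ has error at most $3h\tau$ on at least $8r+1$ of these indices, so $B$ would meet the condition.

Replace the entries at these indices by grid roundings of the true values. The resulting candidate has error at most $9h\tau$ everywhere. By (P1), it passes at level $10h\tau$ on every set, so Step 4 succeeds.

By (P2), every set of $4r+1$ indices contains one with
$$
\|\hat\theta_j-\theta_j\|_\infty\le\epsilon_1:=11h^2\tau. \tag{12}
$$
Hence (12) fails for at most $4r$ indices.

Fix an index satisfying (12). By (8) and Lemma 1, $|\beta_j|\le K/\gamma$ and $\gamma\le K$. The objective of Step 5 is at most $\epsilon_1(1+K/\gamma)$ at $b=\beta_j$, and therefore also at $b=\hat\beta_j$. Using (12) once more, for every $k$,
$$
|\kappa_{kj}|\,|\hat\beta_j-\beta_j|=|\rho_{kj}-\hat\beta_j\kappa_{kj}|\le2\epsilon_1(1+K/\gamma)\le4K\epsilon_1/\gamma.
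$$
Choosing $k$ with $|\kappa_{kj}|\ge\gamma$ gives (11).

Finally, $|\Gamma|\le(3\sqrt n)^p$, so the algorithm performs $(mn)^{O(rd)}$ tests. For fixed $r$ and $d$, test (10) is a fixed first-order formula over the reals in a bounded number of inputs. By the Tarski–Seidenberg theorem [20], it is equivalent to a fixed Boolean combination of polynomial inequalities in those inputs. Each test therefore takes a bounded number of operations. The remaining steps fit within the same bound. ∎

### C. A fast defense for skewed features

The exponent in the running time of Algorithm 1 grows with $r$. Suppose now that Assumption 1 holds with $d=3$ and that the third moments $\kappa_{3j}=\mathbb Ex_j^3$ are known. Independent centered Bernoulli features with known probabilities different from $0$, $1/2$ and $1$ are an example.

Let $Y=\operatorname{diag}(\mathbf y)$ and $q=2r$. Then
$$
M:=\tfrac1n\hat{\mathbf X}^\top Y\hat{\mathbf X}=D+L+E, \tag{13}
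$$
where $D=\operatorname{diag}(\beta_j\kappa_{3j})$, the matrix $L=\frac1n(\Delta^\top Y\hat{\mathbf X}+\mathbf X^\top Y\Delta)$ has rank at most $q$, and $|E_{jk}|\le\tau$ by Lemma 1.

We remove $L$ by elimination, using pivots that avoid the diagonal. Let $\omega=4(q+1)^2\tau$. For disjoint index sets $A,B$ of equal size $t\le q+1$, define
$$
\Phi(A,B)=|\det M_{AB}|/\omega^t,\qquad\Phi(\emptyset,\emptyset)=1.
$$
A *move* adds one index to each set, deletes one index from each set, or replaces one index of either set. The sets must remain disjoint and of size at most $q+1$.

---

**Algorithm 2: Off-Diagonal Pivoting**

**Input:** $\hat{\mathbf X},\mathbf y,r,\alpha$ and the $\kappa_{3j}$.

1. Compute $M$, and set $A=B=\emptyset$.
2. While some move more than doubles $\Phi$, make that move.
3. For $j,k\notin A\cup B$, set $M'_{jk}=M_{jk}-M_{jB}M_{AB}^{-1}M_{Ak}$. If the sets are empty, set $M'=M$.

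**Output:** $\hat\beta_j=M'_{jj}/\kappa_{3j}$ for $j\notin A\cup B$, and $\hat\beta_j=0$ otherwise.

---

**Theorem 3.** *Assume the hypotheses of Theorem 2 with $d=3$, and suppose the $\kappa_{3j}$ are known. With probability at least $1-\alpha$, for every $\Delta$ of rank at most $r$, Algorithm 2 satisfies*
$$
|\hat\beta_j-\beta_j|\le18(2r+1)^3\tau/\gamma
$$
*for all but at most $4r$ indices $j$. It uses $O\big(nm^2+r^2m^2\log(2+\mu/\tau)\big)$ arithmetic operations, where $\mu=\max_{j,k}|M_{jk}|$.*

*Proof.* Since $|\det M_{AB}|\le(t\mu)^t$, we have $1\le\Phi\le(1+\mu/\tau)^{q+1}$ throughout. So $N=M_{AB}$ is invertible, and there are $O(r\log(2+\mu/\tau))$ moves.

By Cramer's rule and the Schur determinant formula, the determinant ratios for deletions, replacements and additions are, up to sign, the entries of $N^{-1}$, the entries of $M_{jB}N^{-1}$ and $N^{-1}M_{Ak}$, and the numbers $M'_{jk}$ with $j\ne k$. All can be computed in $O(rm^2)$ operations. This gives the running time.

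At termination no deletion or replacement more than doubles $\Phi$. Hence the entries of $N^{-1}$ have magnitude at most $2/\omega$. For $j,k\notin A\cup B$, the entries of $a_j^\top:=M_{jB}N^{-1}$ and of $N^{-1}M_{Ak}$ have magnitude at most $2$.

Each absolute row sum of $N^{-1}E_{AB}$ is at most $2t^2\tau/\omega\le1/2$. Since $D_{AB}=0$, the matrix $L_{AB}=N-E_{AB}$ is invertible, and so $t\le q$. Moreover,
$$
c_k:=L_{AB}^{-1}L_{Ak}=(I-N^{-1}E_{AB})^{-1}(N^{-1}M_{Ak}-N^{-1}E_{Ak})
$$
satisfies $\|c_k\|_\infty\le2(2+\tfrac12)=5$. Because $t\le q$, additions were permitted at termination. Thus $|M'_{jk}|\le2\omega$ for $j\ne k$.

Let $L'_{jk}=L_{jk}-L_{jB}c_k$ for $j,k\notin A\cup B$. This is a submatrix of a Schur complement of $L$, so $\operatorname{rank}L'\le q-t$.

Let $u$ equal $1$ at $j$ and $-a_j$ on $A$, and let $v$ equal $1$ at $k$ and $-c_k$ on $B$, with all other entries zero. Direct substitution gives
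$$
u^\top Mv=M'_{jk},\qquad u^\top Lv=L'_{jk},\qquad u^\top Dv=D_{jk}.
$$
It follows from (13) that
$$
|M'_{jk}-L'_{jk}-D_{jk}|\le(1+2q)(1+5q)\tau\le10(q+1)^2\tau. \tag{14}
$$
In particular, $|L'_{jk}|\le18(q+1)^2\tau$ for $j\ne k$.

At most $q-t$ diagonal entries of $L'$ can exceed $18q(q+1)^2\tau$ in magnitude. Otherwise $L'$ would have a strictly diagonally dominant, hence nonsingular, principal submatrix of order $q-t+1$.

For every other $j\notin A\cup B$, (14) gives $|M'_{jj}-\beta_j\kappa_{3j}|\le18(q+1)^3\tau$. The number of excluded indices is at most $2t+(q-t)\le2q=4r$. ∎

## IV. Optimal attack analysis

Replacing a column is a rank-one operation, and so is swapping two columns. One might therefore expect a rank-$r$ attacker to corrupt at most $2r$ coefficients. We now show that it can corrupt $4r$, while leaving the distribution of the feature matrix exactly unchanged.

**Theorem 4.** *Let the features be independent and identically distributed, with $\|x_j\|_{\psi_2}\le1$. Suppose each is the sum of a bounded, centered, nonconstant variable and an independent centered Gaussian of positive variance. The learner may know this distribution.*

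*(a) Let $m\ge4r$. There is $c>0$, depending only on $r$ and the distribution of one feature, with the following property. For every $n$ and every estimator, there are a model (1) and an attack (2) under which, with probability at least $1/2$, at least $4r$ coefficients have error greater than $c$.*

*(b) Let $k=8r+1$, $m\ge16k$ and $n\ge r\log m$. For every estimator there is a model (1), with independent Gaussian noise and no attack, under which, with probability at least $1/2$, more than $4r$ coefficients have error greater than $\frac1{24}\sqrt{\log\lfloor m/k\rfloor/(kn)}$.*

These features satisfy Assumption 1 with $d$ and $\gamma$ independent of $m$. If the bounded part is skewed, we can take $d=3$. So the count $4r$ and, for fixed $r$, the rate $\sqrt{\log m/n}$ are optimal in both Theorem 2 and Theorem 3.

*Proof.* For (a), we construct one observed distribution with many explanations, any two of which disagree in the same $4r$ coordinates. During the construction we rescale the features so that $x_j=z_j+g_j$, with $|z_j|\le b$ and $g_j$ standard normal. We restore the units at the end.

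**Step 1: Two integration formulas.** The density $\varrho$ of $x_j$ is smooth and positive, and
$$
(\log\varrho)'(t)=-t+\mathbb E[z_j\mid x_j=t].
$$
Let $s=x_1+x_2$ and $a=x_1-x_2$. Given $s$, the variable $a$ has the even density $\pi_s(a)\propto\varrho(\frac{s+a}2)\varrho(\frac{s-a}2)$. Define its score and its Stein kernel by
$$
\phi_s(a)=-\frac{\pi_s'(a)}{\pi_s(a)},\qquad\chi_s(a)=\frac1{\pi_s(a)}\int_a^\infty t\,\pi_s(t)\,dt.
$$
We have $|\phi_s(a)-a/2|\le b$. By evenness, the lower limit in the integral can be replaced by $|a|$. Integrating the bound on the score gives
$$
0\le\chi_s(a)\le\int_0^\infty(|a|+v)\,e^{-|a|v/2-v^2/4+bv}\,dv\le2e^{b^2}+\int_0^\infty ve^{-v^2/4+bv}\,dv.
$$
Thus $\chi_s$ is bounded uniformly in $s$. For a bounded smooth function $G$ with bounded derivative, integration by parts yields
$$
\mathbb E[\phi_s(a)G(a)\mid s]=\mathbb E[G'(a)\mid s],\qquad\mathbb E[aG(a)\mid s]=\mathbb E[\chi_s(a)G'(a)\mid s]. \tag{15}
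$$

**Step 2: One function that matches many linear models.** Let $s'=x_3+x_4$ and $a'=x_3-x_4$, and set
$$
f_0=\chi_s(a)\,\phi_{s'}(a')+\phi_s(a)\,\chi_{s'}(a').
$$
Fix $\lambda>0$. Put $w=\lambda a+a'$ and $G(w)=e^{\mathrm itw}$. Given $(s,s')$, the variables $a$ and $a'$ are independent. Applying (15) to each of them, with all expectations conditional on $(s,s')$, gives
$$
\mathbb E[\chi_s(a)\phi_{s'}(a')G(w)]=\mathbb E[\chi_s(a)G'(w)]=\lambda^{-1}\mathbb E[aG(w)],
$$
$$
\mathbb E[\phi_s(a)\chi_{s'}(a')G(w)]=\lambda\,\mathbb E[\chi_{s'}(a')G'(w)]=\lambda\,\mathbb E[a'G(w)].
$$
These identities hold for all real $t$, so
$$
\mathbb E[f_0\mid s,s',w]=\mathbb E[\lambda^{-1}a+\lambda a'\mid s,s',w].
$$
The triple $(s,s',w)$ determines, and is determined by, the projection of $(x_1,\dots,x_4)$ orthogonal to $(1,-1,-\lambda,\lambda)$.

Repeat this construction on $r$ disjoint quadruples among the first $4r$ coordinates. Let $f$ be the sum of the $r$ copies of $f_0$. Let $V_\lambda$ be spanned by the $r$ copies of $(1,-1,-\lambda,\lambda)$. Let $\beta^\lambda$ equal $(\lambda^{-1},-\lambda^{-1},\lambda,-\lambda)$ on each quadruple and zero elsewhere. By independence of the features,
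$$
\mathbb E[f(\mathbf x)\mid\Pi_{V_\lambda}\mathbf x]=\mathbb E[(\beta^\lambda)^\top\mathbf x\mid\Pi_{V_\lambda}\mathbf x]\qquad\text{for every }\lambda>0. \tag{16}
$$
The function $f$ does not depend on $\lambda$.

**Step 3: The clean models.** Let $N=8r$, and let $\hat{\mathbf x}$ have the feature distribution. Given $\hat{\mathbf x}$, draw $\mathbf x^1,\dots,\mathbf x^N$ independently, where $\mathbf x^\lambda$ follows the conditional distribution of $\mathbf x$ given $\Pi_{V_\lambda}\mathbf x=\Pi_{V_\lambda}\hat{\mathbf x}$. Each $\mathbf x^\lambda$ has the feature distribution, and $\hat{\mathbf x}-\mathbf x^\lambda\in V_\lambda$.

Let $\mu_\lambda$ be the common value in (16), evaluated at $\Pi_{V_\lambda}\hat{\mathbf x}$. Define
$$
y=f(\hat{\mathbf x})+\sum_{\nu=1}^N\big((\beta^\nu)^\top\mathbf x^\nu-\mu_\nu\big).
$$
For $\nu\ne\lambda$, the $\nu$th summand has mean zero given $(\hat{\mathbf x},\mathbf x^\lambda)$. The variable $\mu_\lambda$ is a function of $\mathbf x^\lambda$. The vectors $\hat{\mathbf x}$ and $\mathbf x^\lambda$ are conditionally independent given their common projection, so (16) gives $\mathbb E[f(\hat{\mathbf x})\mid\mathbf x^\lambda]=\mu_\lambda$. Consequently,
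$$
\mathbb E[y\mid\mathbf x^\lambda]=(\beta^\lambda)^\top\mathbf x^\lambda,\qquad\lambda=1,\dots,N.
$$
By Step 1, $f$ grows at most linearly in the first $4r$ coordinates. Conditional expectation does not increase the $\psi_2$ norm. Hence $\|y\|_{\psi_2}$ is bounded in terms of $r$ and $b$.

**Step 4: The attack.** In model $\lambda$, the clean samples are copies of $(\mathbf x^\lambda,y)$. The adversary draws each $\hat{\mathbf x}_i$ from its conditional distribution given the clean sample. The rows of $\Delta$ lie in $V_\lambda$, so the attack has rank at most $r$. The observed samples are copies of $(\hat{\mathbf x},y)$, whatever the value of $\lambda$.

In each of the first $4r$ coordinates, the $N$ possible coefficients are at least $N^{-2}$ apart. An estimate of that coordinate is within $1/(3N^2)$ of at most one of them. So every estimate misses all $4r$ coordinates by more than this amount for at least $N-4r=N/2$ values of $\lambda$. By averaging, this happens with probability at least $1/2$ for some fixed $\lambda$.

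Restoring the units of the features and scaling $y$ to satisfy (1) multiplies all $\beta^\lambda$ by one positive constant. This proves (a).

For (b), choose $J=\lfloor m/k\rfloor\ge16$ disjoint sets of $k$ coordinates, and put $\epsilon=\frac18\sqrt{\log J/(kn)}$. In model $i$, the coefficients equal $\epsilon$ on the $i$th set and zero elsewhere, and the noise is $\mathcal N(0,1/16)$. Then $\|y\|_{\psi_2}\le k\epsilon+1/2\le1$. The Kullback–Leibler divergence between the data distributions of any two models is at most $16nk\epsilon^2=\frac14\log J$.

Fano's inequality [21] states that, among $J$ distributions with pairwise divergence at most $\mathcal D$, every test errs under one of them with probability at least $1-(\mathcal D+\log2)/\log J$. Here this is at least $1/2$.

If an estimate has at most $4r$ errors greater than $\epsilon/3$, then the true set is the only one on which more than $4r$ estimated coefficients exceed $\epsilon/2$. Such an estimate identifies the model, and (b) follows. ∎

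The noise in part (a) depends on the features, as (1) permits. We do not claim that $4r$ remains necessary when the noise is required to be independent of the features.

## V. Examples

### A. Gaussian features

Let $\mathbf x\sim\mathcal N(0,\Sigma)$ with $\Sigma$ nonsingular. For $V=\operatorname{span}(\Sigma\delta)$, the variables $\delta^\top\mathbf x$ and $\Pi_V\mathbf x$ are independent. Every vector is therefore hidden. By Theorem 1(c), no coefficient can be estimated consistently under rank-one attacks.

Independent noise does not help here. Suppose $\beta\ne\beta'$ and $\beta^\top\Sigma\beta=\beta'^\top\Sigma\beta'$. Set
$$
a=\beta-\beta',\qquad H=I-\frac{2\Sigma aa^\top}{a^\top\Sigma a}.
$$
Then $H^2=I$, $H\Sigma H^\top=\Sigma$ and $H^\top\beta=\beta'$. The rank-one attack $\hat{\mathbf x}=H\mathbf x$ turns clean data with coefficient vector $\beta$ into data distributed exactly as clean data with coefficient vector $\beta'$. In particular, the non-Gaussianity condition in Theorem 2 cannot be dropped.

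### B. Gaussian mixtures

Let $\mathbf x$ be an equal-weight mixture of $N\ge3m$ Gaussians with common covariance $\Sigma_0$ and centers $a_1,\dots,a_N$ that sum to zero, scaled to satisfy (1). For almost every choice of centers, two properties hold:

* Any $m$ centers are linearly independent.
* The differences $a_i-a_j$ along any forest with $m$ edges are linearly independent.

Indeed, each relevant determinant is a nonzero polynomial in the centers.

Suppose $2r<m$, and let $\delta$ and $V$ satisfy (5). Then
$$
\sum_{i=1}^N\big(\delta^\top a_i+\mathrm i\,\delta^\top\Sigma_0u\big)e^{\mathrm iu^\top a_i}=0\qquad\text{for all }u\in V^\perp.
$$
Group the centers by their classes modulo $V$, and connect each class by a tree. All edge differences lie in $V$, so this forest has at most $m-1$ edges. At least $N-(2m-2)\ge m$ centers are therefore alone in their classes.

Exponentials with distinct frequencies are linearly independent over polynomials. Thus $\delta^\top a_i=0$ at each isolated center, and $\delta=0$. By Theorem 1(b), a learner who knows the mixture can estimate the entire coefficient vector at rate $n^{-1/2}$ for every $r<m/2$.

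No centered distribution tolerates a larger rank. If $2r\ge m$, the choice $V=\mathbb R^m$ makes every vector hidden.

### C. Sparse models

Suppose $\beta$ has $s$ nonzero entries and the hypotheses of Theorem 2 hold. Let $\epsilon$ be the right side of (11), and set to zero every estimate of magnitude at most $\epsilon$.

On the event of Theorem 2, outside at most $4r$ indices, every zero coefficient is estimated as zero and every coefficient larger than $2\epsilon$ in magnitude has the correct sign. The Euclidean error outside those indices is at most $2\epsilon\sqrt s$. For fixed $r,d,\gamma$ and $\alpha$, this is $O(\sqrt{s\log m/n})$.

The exceptional indices can include a coefficient chosen by the attacker. With independent features, every coordinate vector is hidden, because $\mathbb E[x_j\mid(x_k)_{k\ne j}]=0$. The defense limits the number of damaged coefficients, but it cannot protect a designated one in this case.

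## VI. Conclusion

We have studied the learner's side of low-rank feature manipulation, with no bound on the attacker's energy. For a known feature distribution, hidden vectors determine exactly which coefficients can be defended. Under (1) and Assumption 1, the worst-case number of coefficients lost to a rank-$r$ attack is exactly $4r$ when $m\ge4r$. For fixed rank and level of non-Gaussianity, the others can be estimated in polynomial time at the rate that is optimal for clean data.

Three questions remain open. We have not determined the optimal dependence of the error on $r$. For symmetric features, we do not have an algorithm whose running time is polynomial in $r$. We also do not know the exact number of lost coefficients when the noise is independent of the features.

## Appendix: Proof of Lemma 1

Below, $C$ denotes constants that depend only on $d$. Let $\xi$ be a product of at most $d$ of the variables $y,x_1,\dots,x_m$, with repetition allowed. There are at most $(m+2)^d$ such products. By (1) and Hölder's inequality, $\mathbb E\xi^2\le2\,d!$. Together with (6), this bounds the entries of the $T^\ell$.

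Put $\Lambda=\log(4(m+1)n/\alpha)$. Let $G_i$ be the event that all $m+1$ variables of sample $i$ have magnitude at most $\sqrt\Lambda$. Then $\Pr(G_i^c)\le2(m+1)e^{-\Lambda}=\alpha/(2n)$. So all the $G_i$ hold with probability at least $1-\alpha/2$.

The variable $\xi_i\mathbf 1_{G_i}$ is bounded by $\Lambda^{d/2}$. By the Cauchy–Schwarz inequality, its mean differs from $\mathbb E\xi$ by at most $C/\sqrt n$.

Bernstein's inequality [22] states that, for independent copies of a variable $w$ with $|w|\le b$, the sample mean is within $\sqrt{2t\,\mathbb Ew^2/n}+bt/n$ of $\mathbb Ew$ with probability at least $1-2e^{-t}$. Apply it to every truncated product with $t=\log(4(m+2)^d/\alpha)$.

We have $t\le C\log(m/\alpha)$, and the assumption on $n$ gives $\Lambda^dt\le Cn$. By a union bound, with probability at least $1-\alpha$, every empirical moment of order at most $d$ is within $C\sqrt{\log(m/\alpha)/n}\le C$ of its expectation. This covers the matrix in the lemma.

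By (6), each cumulant is a fixed polynomial in these moments, and is therefore Lipschitz on the bounded set that contains them. The lemma follows for a sufficiently large $K$. ∎
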